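# On the Approximability of Positive Antecedents of Binary Decision Diagram Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the two thresholds of a binary decision diagram rule must be lowered before an antecedent with only positive literals, and no bound on clause length, can be found in polynomial time. We give an explicit inequality in the thresholds under which this is possible. If the inequality is strictly reversed, the problem is intractable, assuming the Small-Set Expansion Hypothesis and P ≠ NP. For $N$ objects with distinct attribute vectors and any $\gamma>0$, this lower bound holds with $(2+\gamma)\log_2N$ attributes. The constant 2 is best possible.

## 1 Introduction

A rule extracted from a database is useful when it applies to many objects and is correct on most of them. For association rules these requirements are expressed by support and confidence [1]. Maruyama, Shoudai and Miyano [13] carried them over to *binary decision diagram rules* (BDDRs), whose antecedent $B_a$ and consequent $B_c$ are both BDDs. Such a rule holds with respect to the *I/O ratios* $(a,c)$ if at least a fraction $a$ of the objects satisfy $B_a$, and at least a fraction $c$ of those satisfy $B_c$.

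Their problem **ABDD** asks for an antecedent that makes the rule hold for a given consequent. They state that it is NP-complete for disjunctive and for conjunctive normal forms with only positive literals, even when the clause length is fixed. This leaves open how close to the thresholds an efficient algorithm can come.

For a fixed clause length, strong negative answers are known from agnostic learning [4, 5, 7]. They concern the number of correctly classified objects. They cannot extend to arbitrary positive normal forms, over which that number is maximized by a minimum cut [14, 9].

Here we treat arbitrary positive normal forms. Suppose that some positive antecedent holds with respect to $(a,c)$, and that we will accept one that holds with respect to $(a',c')$, where $0<a'\le a<1$ and $0<c'\le c<1$ are constants. The complexity is governed by the sign of

$$\Delta=(c-c')\frac{a}{1-a}-(1-c')\frac{a'c'}{1-a'c'} .$$

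We first show that the problem is solvable in polynomial time if $\Delta>0$. Our main result is the matching lower bound. An algorithm for any one choice with $\Delta<0$ would turn bisections that cut a small constant fraction $\varepsilon$ of a graph's edges into balanced cuts of size $O(\varepsilon)$, knowing only that such a bisection exists. This is impossible under the Small-Set Expansion Hypothesis (SSEH) [15] unless P = NP [16]. We do not obtain the lower bound from P ≠ NP alone, and we leave the case $\Delta=0$ open.

In particular, under these assumptions, the limit on $c'$ when $a'=a$ is the root $c^*\in(0,c)$ of

$$(1-c^*)^2=(1-c)(1-ac^*).$$

An error rate is thus replaced by roughly its square root. If some rule covers half of the objects with confidence $0.99$, then confidence $0.926$ can be attained at the same coverage, while $0.927$ cannot.

Our algorithm pads a minimum cut, in the spirit of the algorithms for the densest at-least-$k$ subgraph [2, 8]. The closest lower bounds are due to Bansal and Khot [3] and Manurangsi [11]. They show that it is hard to distinguish bipartite graphs with a biclique on almost half of each side from those with only tiny balanced bicliques. The former assume a strengthened Unique Games Conjecture and the latter SSEH, and both use long codes.

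Under SSEH, their gap could replace our Lemma 3 if the number of attributes were not restricted. That lemma goes further in two ways. It starts only from a large constant gap for balanced cuts, which SSEH implies. It also produces hyperedges of bounded size, so that logarithmically many attributes suffice. Its proof uses an isoperimetric inequality of Margulis [12] and Talagrand [17] in place of long codes.

Finally, we determine how many attributes the lower bound needs. With distinct attribute vectors it holds for $(2+\gamma)\log_2N$ attributes and fails for $(2-\gamma)\log_2N$.

## 2 Preliminaries

As in [13], *data* are a triple $D=(X,Y,f)$ of objects, attributes and a map $f:X\times Y\to\{0,1\}$. We write $S(B)$ for the set of objects that reach the goal node of a BDD $B$. Let $N=|X|$ and $P=S(B_c)$. For $S\subseteq X$ put

$$s(S)=|S|/N,\qquad t(S)=|S\cap P|/N .$$

We say that $S$ *holds with respect to* $(a,c)$ if $s(S)\ge a$ and $t(S)\ge c\,s(S)$. Logarithms are to base 2.

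The *row* of an object is its vector of attribute values. We write $x\le x'$ if this inequality holds between the rows in every coordinate. A set $S$ is an *up-set* if $x\in S$ and $x\le x'$ imply $x'\in S$.

A BDD is *positive* if it is equivalent to a disjunctive normal form with only positive literals, constants being allowed. Conjunctive normal forms give the same class. If $B$ is positive, then $S(B)$ is an up-set. Conversely, an up-set $S$ is defined by one term for each $x\in S$, namely the conjunction of the attributes that equal 1 on $x$. Testing these terms in turn gives a positive BDD with at most $N|Y|$ non-terminal nodes. We may therefore work with up-sets.

Fix rationals $0<a'\le a<1$ and $0<c'\le c<1$. The problem **ABDD**$^+(a,c;a',c')$ is the following: given $D$ and $B_c$ such that some up-set holds with respect to $(a,c)$, find an up-set that holds with respect to $(a',c')$.

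Put $\tau=a'c'$, and let $\ell$ be the line through $(\tau,\tau)$ and $(1,c')$. Then

$$\ell(s)=c's+\frac{(1-c')\tau}{1-\tau}(1-s),\qquad ac-\ell(a)=(1-a)\Delta. \tag{1}$$

Thus $\Delta>0$ means that the point $(a,ac)$ lies above $\ell$.

A *graph* on $V$ is a symmetric probability distribution on pairs $(u,v)\in V^2$ with rational weights, loops being allowed. Its marginal $\mu$ is assumed positive on $V$. A *random neighbor* of $u$ is drawn from the conditional distribution of $v$ given $u$. For $A\subseteq V$ let $\partial(A)=\Pr[u\in A,\ v\notin A]$.

SSEH [15] asserts that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish two kinds of regular graphs. In the first, some set of measure $\delta$ has $\partial(A)\le\eta\delta$. In the second, every such set has $\partial(A)\ge(1-\eta)\delta$.

We use three known results.

**Fact 1** (Picard [14]). *Given rational weights on the objects, an up-set of maximum total weight can be found in polynomial time. Specified objects may be required to lie inside or outside it.*

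**Fact 2** (Talagrand [17]). *There is an absolute constant $\vartheta>0$ with the following property. Let $Q\subseteq\{0,1\}^R$ have density $q$. Let $h_Q(\sigma)$ be the number of neighbors of $\sigma$ outside $Q$ if $\sigma\in Q$, and $0$ otherwise. Then $\mathbf E\sqrt{h_Q(\sigma)}\ge\vartheta q(1-q)$ for uniform $\sigma$.*

**Fact 3** (Raghavendra, Steurer and Tulsiani [16]). *Assume SSEH. There is a constant $b>0$ such that, for arbitrarily small constants $\varepsilon>0$, it is NP-hard to distinguish the following cases:*

- *some $A$ has $\mu(A)=1/2$ and $\partial(A)\le\varepsilon$;*
- *every $A$ with $1/4\le\mu(A)\le3/4$ has $\partial(A)\ge b\sqrt\varepsilon$.*

## 3 Finding a positive antecedent

The two thresholds can be replaced by one linear condition.

**Lemma 1** *Let $0<\tau_1<c_1\le c$, and let $L$ be the line through $(\tau_1,\tau_1)$ and $(1,c_1)$. Suppose that $L(a)\le ac$.*

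1. *If $S$ holds with respect to $(a,c)$, then $t(S)\ge L(s(S))$.*
2. *If $t(S)\ge L(s(S))$, then $t(S)\ge c_1s(S)$ and $t(S)\ge\tau_1$.*

*Proof.* The slope of $L$ lies in $(0,c_1)$. Hence $cs-L(s)$ is increasing, and it is nonnegative at $s=a$. This proves the first part. Also $L(s)\ge c_1s$ for $s\le1$. Finally, $s\ge t\ge L(s)$ forces $s\ge\tau_1$, and so $t\ge L(\tau_1)=\tau_1$. □

**Theorem 1** *If $\Delta>0$, then* **ABDD**$^+(a,c;a',c')$ *is solvable in polynomial time.*

*Proof.* By (1), there is a rational $\kappa>0$ such that Lemma 1 applies with $\tau_1=\tau+\kappa$ and $c_1=c'$. Group the objects into classes with equal rows. Call a class *heavy* if it has more than $\kappa N$ objects.

Let $S^*$ be the promised up-set. By trying at most $2^{1/\kappa}$ possibilities, we may assume that we know which heavy classes lie in $S^*$. Let $\mathcal F$ be the family of up-sets that contain exactly these heavy classes. Its largest member $S_{\max}$ consists of the objects that lie below no excluded heavy class. It contains $S^*$, so $s(S_{\max})\ge a'$.

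Up to an additive constant, $t(S)-L(s(S))$ is a sum of weights over $S$. We find a maximizer $S\in\mathcal F$ by Fact 1. Lemma 1 gives $t(S)\ge c's(S)$ and $t(S)\ge\tau+\kappa$.

If $s(S)\ge a'$, we are done. Otherwise, repeatedly add a maximal class of $S_{\max}\setminus S$ until $s(S)\ge a'$. The set remains an up-set, and no added class is heavy. At the end $s(S)\le a'+\kappa$, whence $t(S)\ge a'c'+\kappa\ge c's(S)$. □

The other measure of [13], the symmetric difference ratio, needs no relaxation. For nonempty $S$ it is at most $\varepsilon$ exactly when $|P|+(1-\varepsilon)|S|-2|S\cap P|\le0$. This condition is linear, so Fact 1 solves **ABDD**-SD for arbitrary positive antecedents. The bound on clause length in Theorem 3 of [13] therefore cannot be dropped unless P = NP.

## 4 A matching lower bound

**Theorem 2** *Let $\Delta<0$ and $\gamma>0$. Suppose that* **ABDD**$^+(a,c;a',c')$ *is solvable in polynomial time on one of the following classes of instances:*

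1. *those with distinct rows and $|Y|\le(2+\gamma)\log N$;*
2. *those in which a single conjunction of positive literals holds with respect to $(a,c)$.*

*Then there is a constant $C'$ such that the following task is solvable in polynomial time for every sufficiently small fixed rational $\varepsilon>0$. Given a graph in which some set $A$ has $\mu(A)=1/2$ and $\partial(A)\le\varepsilon$, find a set $Z$ with $1/4\le\mu(Z)\le3/4$ and $\partial(Z)\le C'\varepsilon$.*

Since $C'$ does not depend on $\varepsilon$, Fact 3 gives the following.

**Corollary 1** *Assume SSEH and* P ≠ NP. *If $\Delta<0$, then* **ABDD**$^+(a,c;a',c')$ *is not solvable in polynomial time on either class of Theorem 2.*

To prove Theorem 2, we turn a graph into a hypergraph, and the hypergraph into data. We begin by transferring Fact 2 to the product measure $\pi=\mu^R$ on $U=V^R$. For $z\in U$, let $z^{i\leftarrow v}$ denote $z$ with its $i$-th coordinate replaced by $v$.

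**Lemma 2** *Let $W\subseteq U$, and let $z,w$ be independent samples from $\pi$. Put $h=|\{i:z^{i\leftarrow w_i}\in W\}|$ if $z\notin W$, and $h=0$ otherwise. Then*

$$\mathbf E\sqrt h\ge\frac\vartheta2\,\pi(W)(1-\pi(W)).$$

*Proof.* Draw $z^0,z^1$ independently from $\pi$. For $\sigma\in\{0,1\}^R$, let $z^\sigma$ have $i$-th coordinate $z_i^{\sigma_i}$. If $\sigma$ is uniform and $\bar\sigma$ is its complement, then $(z^\sigma,z^{\bar\sigma})$ is distributed as $(z,w)$.

For fixed $z^0,z^1$, we have $h=h_Q(\sigma)$, where $Q=\{\sigma:z^\sigma\notin W\}$. Averaging Fact 2 gives $\mathbf E\sqrt h\ge\vartheta p$. Here $p=\Pr[z^\sigma\notin W,\ z^{\sigma'}\in W]$ for independent uniform $\sigma,\sigma'$.

The pairs $(z^\sigma,z^{\sigma'})$, $(z^0,z^\sigma)$ and $(z^\sigma,z^1)$ have the same distribution. Therefore

$$\pi(W)(1-\pi(W))=\Pr[z^0\notin W,\ z^1\in W]\le2p.\qquad\square$$

**Lemma 3** *For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. Fix a sufficiently small rational $\varepsilon>0$. From a graph one can compute in polynomial time a set $U$, a distribution $\pi$ on $U$, and a distribution $\rho$ on subsets $e\subseteq U$ of size at most a constant $k=k(\eta,\varepsilon)$, such that:*

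1. *If some $A_0\subseteq V$ has $1/3\le\mu(A_0)\le2/3$ and $\partial(A_0)\le\varepsilon$, then for every $\theta\in[0,1]$ there is $T\subseteq U$ for which both $\pi(T)$ and $\Pr_\rho[e\subseteq T]$ are within $\eta$ of $\theta$.*
2. *From any $T\subseteq U$ with $\pi(T)\le1-\eta$ and $\Pr_\rho[e\subseteq T]\ge\eta$, one can compute in polynomial time a set $A\subseteq V$ with $\partial(A)<C\varepsilon\,\mu(A)(1-\mu(A))$.*

*Proof.* Let $\beta\in(0,1/2)$ be a small constant depending only on $\eta$. Assume $\varepsilon\le\beta^2$, and put $R=\lfloor(\beta/\varepsilon)^2\rfloor$. Then

$$\beta/2\le\varepsilon\sqrt R\le\beta,\qquad 1/\sqrt R\le2\beta. \tag{2}$$

Let $U=V^R$ and $\pi=\mu^R$. To sample from $\rho$, draw $x$ from $\pi$, start with $e=\{x\}$, and perform $R$ steps. Each step uses fresh randomness and is of one of two kinds.

- With probability $\varepsilon$ it is a *replacement step*. Draw $w$ from $\pi$. The *successors* of $z\in e$ are the $R$ points $z^{i\leftarrow w_i}$.
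- Otherwise it is an *edge step*. Draw a uniform coordinate $i$. For each value $u$ that occurs in coordinate $i$ of a member of $e$, draw a random neighbor $\psi(u)$. The only successor of $z\in e$ is $z^{i\leftarrow\psi(z_i)}$.

In either case, the successors of all current members are added to $e$. The final set has size at most $k=(R+1)^R$. Only a constant number of samples is drawn, so $\rho$ can be listed in polynomial time.

*Part 1.* Let $n(z)$ be the number of coordinates of $z$ in $A_0$. For each coordinate $i$, keep a list that initially contains only $x_i$. At every edge step on $i$, append $\psi(u)$ for each entry $u$. Call $i$ *bad* if one of the resulting pairs $(u,\psi(u))$ has exactly one end in $A_0$.

If there are $m_i$ edge steps on $i$, then there are $2^{m_i}-1$ such pairs. Conditional on the kinds and coordinates of all steps, each pair is distributed as an edge of the graph. Since $\mathbf E\,2^{m_i}\le(1+1/R)^R<3$, coordinate $i$ is bad with probability at most $4\varepsilon$.

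Let $M$ be the number of bad coordinates plus the number of replacement steps. By (2),

$$\mathbf E M\le5\varepsilon R\le5\beta\sqrt R.$$

Every $z\in e$ arises from $x$ by changing at most one coordinate per step. A coordinate that is not changed by a replacement step along the way holds a value from its list. Hence

$$|n(z)-n(x)|\le M\quad\text{for all }z\in e.$$

The binomial variable $n(x)$ takes each value with probability $O(1/\sqrt R)$. So there is an integer $r$ for which $T=\{z:n(z)\ge r\}$ satisfies $|\pi(T)-\theta|=O(\beta)$. As $x\in e$, Markov's inequality gives

$$0\le\pi(T)-\Pr[e\subseteq T]\le\Pr\big[M>\sqrt{\beta R}\big]+\Pr\big[r\le n(x)<r+\sqrt{\beta R}\big]=O(\sqrt\beta).$$

The implied constants are absolute. We fix $\beta$ so that Part 1 holds.

*Part 2.* Let $F=U\setminus T$, and let $g_0$ be its indicator function. Define

$$g_{j+1}(z)=\mathbf E\,\max\{g_j(z'):z'=z\text{ or }z'\text{ is a successor of }z\},$$

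where the expectation is over one step applied to $\{z\}$. The functions $g_j$ take values in $[0,1]$, are nondecreasing in $j$, and equal 1 on $F$.

Follow one point through the sampling of $e$, starting at $x$. When $j+1$ steps remain, stay or move to a successor so as to maximize $g_j$. The final point lies in $e$, and it lies in $F$ with probability $\mathbf E_\pi g_R$. Therefore

$$\mathbf E_\pi g_j\le\Pr[e\not\subseteq T]\le1-\eta\qquad(0\le j\le R). \tag{3}$$

Consider the level sets $W_{j,\omega}=\{z:g_j(z)>\omega\}$ for $0\le j<R$ and $0\le\omega<1$. A *slice* of a set $W\subseteq U$ is a set $W^{z,i}=\{v\in V:z^{i\leftarrow v}\in W\}$. All slices of all these level sets can be listed in polynomial time. We show that one of them can serve as $A$.

Suppose instead that every such slice $A$ satisfies $\partial(A)\ge C\varepsilon\mu(A)(1-\mu(A))$. For a level set $W$, let $\Gamma(W)$ be the probability that a point drawn from $\pi$ lies outside $W$ and acquires a successor in $W$ in one step. With $h$ as in Lemma 2,

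$$\Gamma(W)=\varepsilon\Pr[h>0]+\frac{1-\varepsilon}{R}\sum_i\mathbf E_z\,\partial(W^{z,i}),$$

$$\mathbf E h=\sum_i\mathbf E_z\,\mu(W^{z,i})\big(1-\mu(W^{z,i})\big).$$

Apply in turn our supposition, the inequality of arithmetic and geometric means, and the Cauchy–Schwarz inequality:

$$\Gamma(W)\ge\varepsilon\Big(\Pr[h>0]+\frac{C}{2R}\mathbf Eh\Big)\ge\varepsilon\sqrt{\frac{2C}R}\sqrt{\Pr[h>0]\,\mathbf Eh}\ge\varepsilon\sqrt{\frac{2C}R}\;\mathbf E\sqrt h .$$

Every level set contains $F$, so its measure is at least $\eta$. By (3),

$$\int_0^1\big(1-\pi(W_{j,\omega})\big)\,d\omega=1-\mathbf E_\pi g_j\ge\eta.$$

Lemma 2 now gives

$$\mathbf E_\pi g_{j+1}-\mathbf E_\pi g_j=\int_0^1\Gamma(W_{j,\omega})\,d\omega\ge\varepsilon\sqrt{\frac{2C}R}\cdot\frac{\vartheta\eta^2}2 .$$

Summing over the $R$ steps and using (2), we obtain $1\ge\beta\sqrt{2C}\,\vartheta\eta^2/4$. This is false for $C=16/(\beta\vartheta\eta^2)^2$, which depends only on $\eta$. □

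*Proof of Theorem 2.* For $\theta\in[0,1]$, consider the point of $\ell$ given by

$$s_\theta=\tau+\theta(1-\tau),\qquad t_\theta=\tau+\theta(c'-\tau).$$

We have $\tau<a<1$, and $\ell(a)>ac$ by (1). So we can fix $\theta$ with $s_\theta>a$ and $t_\theta>cs_\theta$. Let $\eta\in(0,\tau/2)$ be a sufficiently small rational, depending only on the thresholds, and take $C$ from Lemma 3.

We first show that, in any graph satisfying the hypothesis of Lemma 3(1), we can find a set $A$ as in Lemma 3(2). Compute $U$, $\pi$ and $\rho$.

*The objects.* Each object $x$ carries a set $e(x)\subseteq U$. There are three groups.

- There are $(\tau-2\eta)N$ *free objects*, with $e(x)=\emptyset$.
- There are $(c'-\tau)N$ *edge objects*, whose sets lie in the support of $\rho$.
- There are $(1-c'+2\eta)N$ *point objects*, whose sets are singletons.

We choose $N$ so that the group sizes are integers. We choose the multiplicities so that the empirical distributions of the last two groups are within total variation distance $\eta$ of $\rho$ and $\pi$, respectively. Rounding achieves this when $N$ is a sufficiently large polynomial. The set $P$ will consist of the free and edge objects.

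*The attributes.* We use a superimposed code [6]. It is a family of sets $Q_z\subseteq\{1,\dots,m\}$, for $z\in U$, such that

$$Q_z\not\subseteq\bigcup_{z'\in e}Q_{z'}\qquad\text{whenever }|e|\le k\text{ and }z\notin e. \tag{4}$$

Such a family with $m=O(\log|U|)$ can be built in polynomial time. Indeed, a new element placed in each set independently with probability $1/2$ witnesses (4) for a given pair $(z,e)$ with probability at least $2^{-k-1}$. By conditional expectations, each new element can settle that fraction of the remaining pairs, and there are polynomially many pairs.

The attributes form four fields, of lengths $m$, $\lceil\log N\rceil$, $\lceil\log N\rceil$ and 1. In the first field, an object $x$ has zeros exactly at $\bigcup_{z\in e(x)}Q_z$. The other fields are as follows, where $\mathrm{id}(x)$ is a binary name unique to $x$.

| | second field | third field | last attribute |
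|---|---|---|---|
| free or edge object | $\mathrm{id}(x)$ | all 0 | 0 |
| point object | all 1 | $\mathrm{id}(x)$ | 1 |

The consequent $B_c$ tests whether the last attribute is 0. The rows are distinct. Taking $N\ge2^{(m+3)/\gamma}$, which is still polynomial, gives $|Y|\le(2+\gamma)\log N$.

*The promise.* By (4), $x\le x'$ implies $e(x')\subseteq e(x)$. Thus $S_T=\{x:e(x)\subseteq T\}$ is an up-set for every $T\subseteq U$. For the set $T$ of Lemma 3(1),

$$s(S_T)=s_\theta+O(\eta),\qquad t(S_T)=t_\theta+O(\eta),$$

with absolute implied constants. For small $\eta$, the set $S_T$ therefore holds with respect to $(a,c)$.

This instance belongs to the first class of the theorem. For the second class, index the first field by $U$ and take $Q_z=\{z\}$, dropping the requirement $N\ge2^{(m+3)/\gamma}$. Then $S_T$ is defined by the conjunction of the attributes $z\notin T$.

*Decoding.* The assumed algorithm returns an up-set $S$ that holds with respect to $(a',c')$. Since $t(S)\ge\tau$, it contains at least $2\eta N$ edge objects. Since $|S\setminus P|\le(1-c')N$, it omits at least $2\eta N$ point objects.

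Let $T$ be the union of the sets $e(x)$ over the edge objects in $S$. An edge object lies below every point object whose point belongs to its set. So $S$ contains all point objects whose point is in $T$. Allowing for rounding, we obtain $\Pr_\rho[e\subseteq T]\ge\eta$ and $\pi(T)\le1-\eta$. Lemma 3(2) yields the set $A$.

*Obtaining a balanced cut.* We finish by the usual peeling argument [10]. Let the input graph have a set $A_0$ with $\mu(A_0)=1/2$ and $\partial(A_0)\le\varepsilon$. Start with $Z=\emptyset$, and repeat the following while $\mu(Z)<1/4$.

Form a graph on $V'=V\setminus Z$. Keep the pairs inside $V'$, move the weight of each pair $(u,v)\in V'\times Z$ to the loop $(u,u)$, and divide all weights by $\mu(V')$. Its marginal is $\mu'=\mu/\mu(V')$. Write $\partial'$ for its boundary function. The set $A_0\cap V'$ has measure in $[1/3,2/3]$ and boundary at most $2\varepsilon$ in this graph.

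The procedure above, with $2\varepsilon$ in place of $\varepsilon$, returns a nonempty proper subset $A$ of $V'$. After complementing if necessary, we have $\mu'(A)\le1/2$ and $\partial'(A)<2C\varepsilon\mu'(A)$. Add $A$ to $Z$. This increases $\partial(Z)$ by at most $2C\varepsilon\mu(A)$.

After at most $|V|$ rounds, $1/4\le\mu(Z)\le5/8$ and $\partial(Z)\le2C\varepsilon$. The theorem holds with $C'=2C$. □

## 5 Data with fewer attributes

The reduction uses one field of names for the objects in $P$ and another for the remaining objects. The resulting factor 2 cannot be avoided.

**Theorem 3** *Let $\Delta=0$ and $0<\gamma\le1$. There is a rational $c''\in(c',c)$ such that* **ABDD**$^+(a,c;a',c'')$ *is solvable in polynomial time on all sufficiently large data with distinct rows and $|Y|\le(2-\gamma)\log N$.*

Increasing $c'$ raises the line $\ell$ at $a$. The thresholds $(a,c;a',c'')$ therefore have $\Delta<0$, and Corollary 1 applies to them when $(2+\gamma)\log N$ attributes are allowed.

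*Proof.* Since $\Delta=0$, we have $c>c'$ and hence $ac>\tau$. Put $c''=c'+\xi$ for a small rational $\xi>0$, and assume $N\ge1/\xi$. Constants in $O(\xi)$ depend only on the original thresholds.

It suffices to find an up-set $S$ with

$$t(S)\ge a'c''+1/N\qquad\text{and}\qquad t(S)\ge c''s(S). \tag{5}$$

Indeed, if $s(S)<a'$, we add maximal objects of $X\setminus S$ one at a time until $|S|=\lceil a'N\rceil$. This preserves being an up-set because the rows are distinct.

Let $L$ be the line through $(a,ac)$ and $(1,c'')$. It equals $\ell$ when $\xi=0$. So it meets the diagonal at $\tau-O(\xi)$, and its slope is bounded away from 0. By Fact 1 and Lemma 1, we find an up-set $S$ with

$$t(S)\ge L(s(S)),\qquad t(S)\ge c''s(S),\qquad t(S)\ge\tau-O(\xi).$$

If (5) fails, then $L(s(S))\le t(S)\le\tau+2\xi$. Hence $s(S)\le\tau+O(\xi)$, and so $|S\setminus P|=O(\xi)N$. Moreover, $|P|\ge acN$, so for small $\xi$ the set $P_0=P\setminus S$ has at least $(ac-\tau)N/2$ objects.

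We now build a conjunction that covers a constant fraction of $P_0$ and few objects outside $P$. Let $H$ be the binary entropy function. Choose $p\in(0,1/2)$ with $H(p)=\gamma/2$, and put $d=a'(1-c')/2$. Start with $K=X$. While $|K\setminus P|>dN$, choose an attribute whose frequency of ones lies in $[p,1-p]$ both on $K\cap P_0$ and on $K\setminus P$. Remove from $K$ the objects on which it is 0.

Each round multiplies $|K\setminus P|$ by at most $1-p$, so there are at most $J=\lceil p^{-1}\ln(1/d)\rceil$ rounds. Throughout,

$$|K\cap P_0|\ge\alpha N,\qquad\alpha=p^J(ac-\tau)/2 .$$

To see that the required attribute exists, let $p_y$ and $q_y$ be the two frequencies of attribute $y$. The rows are distinct, so subadditivity of entropy gives, for large $N$,

$$\sum_{y\in Y}\big(H(p_y)+H(q_y)\big)\ge\log(\alpha N)+\log(dN)\ge(2-\gamma^2/2)\log N\ge(1+\gamma/2)|Y| .$$

Some $y$ thus has $H(p_y)+H(q_y)\ge1+\gamma/2$. Both entropies are then at least $\gamma/2$, as required.

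The union $S'=S\cup K$ is an up-set, and

$$t(S')\ge\tau+\alpha-O(\xi),\qquad s(S')-t(S')\le d+O(\xi).$$

The constants $\alpha$ and $d$ do not depend on $\xi$. For small $\xi$ we therefore have $t(S')\ge a'c''+1/N$ and $s(S')-t(S')\le a'(1-c'')$. These inequalities imply (5) for $S'$. □
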